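# The Price of an Error Budget for Optimistic Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent that faces one of countably many environments may never be able to stop exploring. Sunehag and Hutter showed that an optimist can still keep its errors below any unbounded budget $N(t)$, plus a constant given by the time at which the true environment is first considered. We determine which pairs of budget and constant are attainable, up to constant factors in each. For a budget of order $t^\alpha$ and a true environment at position $i$ of the list, the earlier constant can be of order $i^{1/\alpha}$. The optimal order is $i^{1/\alpha-1}$ for $\alpha\le 1/2$ and only $(\ln i)^{\alpha/(2\alpha-1)}$ for $1/2<\alpha<1$. These orders persist under geometric discounting and in stochastic environments. They are attained by an optimistic agent that gives more weight to a hypothesis whenever its promises are ignored.

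**Keywords:** Optimism, Hypothesis Generation, Error Bounds, Reinforcement Learning

## Introduction

Dual process theories separate the production of candidate ideas from the deliberate choice among them (Evans, 2003). Wishes appear to influence both, since the beliefs that come to mind depend on the conclusion one hopes to reach (Kunda, 1990). We study what an artificial agent can gain from such a bias in the production of hypotheses.

Sunehag and Hutter (2014) model the two processes by a hypothesis generating function and an optimistic decision function. Their generator works through a list $\nu_1,\nu_2,\dots$ of deterministic environments and releases the next one when an error budget $N(t)$ permits. For discount factor zero, their Theorem 11 and the variant described after it bound the errors by $N(t)+C$, where $C$ is the release time of the true environment $\nu_i$. If every newcomer consumes a unit of budget, this is about the time at which $N$ reaches $i$. They note that a better rate costs a worse constant. Sunehag and Hutter (2015) develop the scheme further and treat stochastic classes.

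We show that, with $A$ actions, the best possible constant is

$$\sup_t\Big(t\min\Big\{1,\frac{A}{N(t)}\ln^+\frac{i}{N(t)}\Big\}-N(t)\Big)^+ .$$

This holds for every budget, up to absolute factors on the budget and on the constant. The lower bound applies to all deterministic agents, optimistic or not. For power budgets the orders are as follows.

| Budget | Release time | Optimal constant |
|---|---|---|
| $t^\alpha$, $0<\alpha\le 1/2$ | $i^{1/\alpha}$ | $i^{1/\alpha-1}$ |
| $t^\alpha$, $1/2<\alpha<1$ | $i^{1/\alpha}$ | $(\ln i)^{\alpha/(2\alpha-1)}$ |

If the list consists of binary descriptions ordered by length, then $\log_2 i$ is essentially the description length of the truth. The price therefore drops from exponential to polynomial in that length as $\alpha$ passes $1/2$.

Other work on general environments gives finite error bounds for finite or compact classes (Sunehag and Hutter, 2012; Lattimore et al., 2013) and asymptotic guarantees for countable ones (Lattimore and Hutter, 2011; Leike et al., 2016). The method closest to ours is that of Chase and Mehalel (2024) for apple tasting (Helmbold et al., 2000). With $n$ experts and $T$ rounds, they trade $O(\eta T)$ failed trials against $(\log n)/\eta$ missed opportunities. We adopt their idea of raising the weights of overruled experts until a group passes a threshold. Our lower bound, like theirs, lets only part of the pool recommend a trial at a time. Hypotheses that outpromise the agent are also central to the asymptotic theory of Oesterheld et al. (2023).

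Trade-offs between favoured and unfavoured competitors are known for bandit regret (Lattimore, 2015; Marinov and Zimmert, 2021), and the contextual bandit bounds in the latter paper suggest the second row of the table. The characterization here covers all budgets, including those below $\sqrt t$. It holds for all times and indices at once and loses no logarithmic factor in either.

**Outline.** After fixing notation, we define a scheme for weighting hypotheses and an agent that uses it. We then prove matching upper and lower bounds for deterministic classes and extend the upper bound to stochastic classes. The last section before the conclusions treats laws.

**General reinforcement learning.** At step $t\ge1$ the agent has seen a history $h_t$. It picks $a_t$ from a set $\mathcal A$ of size $A\ge2$ and receives a percept $e_t$ from a finite set $\mathcal E$ with $|\mathcal E|\ge2$. The percept includes a reward $r_t=r(e_t)\in[0,1]$. An environment $\nu$ specifies probabilities $\nu(e|h,a)$, and is deterministic if these are all 0 or 1. An agent is a function $\pi$ from histories to actions.

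Fix $0\le\gamma<1$ and put $\Gamma=1/(1-\gamma)$. The value $V^\pi_\nu(h_t)$ is the expectation of $\sum_{k\ge0}\gamma^kr_{t+k}$, and $V^*_\nu=\max_\pi V^\pi_\nu$. A hypothesis generating function supplies a finite set $g(h_t)$ of environments. The optimistic decision function selects a member with the largest optimal value and takes an action that is optimal for it.

The true environment $\mu$ belongs to a known list $\nu_1,\nu_2,\dots$, in which repetitions are allowed. Step $t$ is an *$\varepsilon$-error* if $V^\pi_\mu(h_t)<V^*_\mu(h_t)-\varepsilon$. We write $m_i(t)$ for the number of $\varepsilon$-errors in the first $t$ steps when $\mu=\nu_i$. We assume $\varepsilon>0$, except that $\varepsilon=0$ is allowed when $\gamma=0$, and set

$$H(\varepsilon)=\min\{H\ge1: 2\gamma^H\Gamma\le\varepsilon\}.$$

Finally, $x^+=\max\{x,0\}$ and $\ln^+x=(\ln x)^+$.

**Definition 1** (Attainable pair). A *budget* is a non-decreasing unbounded function $N:\mathbb N\to[1,\infty)$. Let $C$ be non-decreasing with $C(1)=0$. The pair $(N,C)$ is *attainable* if every list of deterministic environments admits an agent with $m_i(t)\le N(t)+C(i)$ for all $i$ and $t$.

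Requiring $C(1)=0$ loses nothing, since $C(1)$ can be moved into the budget.

**Definition 2** (Price of a budget). For $D\ge2$ and $x\ge1$, let

$$P_{N,D}(x,t)=t\min\Big\{1,\frac D{N(t)}\ln^+\frac x{N(t)}\Big\},\qquad C_{N,D}(x)=\sup_t\big(P_{N,D}(x,t)-N(t)\big)^+ .$$

The price $C_{N,D}(x)$ never exceeds the time at which $N$ reaches $x$.

## An Agent Framework with Weighted Hypotheses

We first describe how hypotheses gain weight. This part is shared by all our agents. We then turn the weights into a hypothesis generating function.

### Scores and Weights

Fix a budget $N$ and a number $D\ge2$. Let $K_t$ be the least power of two with $K_t\ge N(t)$, so that $K_t<2N(t)$. Let $T_t$ be the last step $s$ with $K_s=K_t$, and put

$$\eta_t=\frac1{2D}\min\{1,K_t/T_t\}.$$

**Definition 3** (Weights and promotion). Split the indices into blocks $B_b=\{2^b,\dots,2^{b+1}-1\}$, $b\ge0$. A block and its members are *open* at step $t$ if $b\le K_t$. Each index $j$ has a *score* $u_j\ge0$, which is at most 1 when its block opens. For an open $j\in B_b$ define

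$$R_b=2^{b+1}-\sum_{k\in B_b}u_k,\qquad z_j=K_t^2\,4^{-b}u_j,\qquad w_j=\frac{u_j}{R_b}+\frac{2z_j}{1+z_j}.$$

We call $R_b$ the *headroom* of the block and $w_j$ the *weight* of $j$, and write $w(S)=\sum_{j\in S}w_j$. Once per step, the agent *promotes* a set of open indices by multiplying their scores by $1+\eta_t$. The set must have total weight at most $D$, and each member must have weight below 1.

The second term of $w_j$ gives full weight to the early part of the list as the budget grows. The first term is a barrier that keeps the average score in a block below 2. It prevents early promotions from becoming expensive when $K_t$ later increases. We account for all changes with the potential

$$\Psi=\sum_{b\le K_t}\Big(\ln\frac{2^{b+1}}{R_b}+2\sum_{j\in B_b}\ln(1+z_j)\Big)\ge0,$$

which is zero before the first step.

**Lemma 4** (Cost of weight).

*(a) Suppose all headrooms are positive and each open score $u_j$ is multiplied by $1+y_j\ge0$, where $\sum_jw_j|y_j|\le1/2$. Then the headrooms stay positive, and $\Psi$ changes by at most*
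$$\sum_jw_jy_j+\Big(\sum_jw_j|y_j|\Big)^2 .$$

*(b) During the first $t$ steps, promotions and changes of $K_s$, including the initial one, add at most $68N(t)$ to $\Psi$. They never lower an open $u_j$, $z_j$ or $w_j$, and never raise the headroom of an open block.*

*Proof.* (a) The headroom $R_b$ is multiplied by $1-x_b$, where $x_b=\sum_{j\in B_b}u_jy_j/R_b$. We have $\sum_b|x_b|\le\sum_jw_j|y_j|\le1/2$, so $-\ln(1-x_b)\le x_b+x_b^2$. By concavity, $2\ln(1+z_j)$ changes by at most $2z_jy_j/(1+z_j)$. Summing gives the claim.

(b) By (a), a promotion at step $s$ adds at most $2D\eta_s\le K_s/T_s$. All steps with $K_s=K$ therefore add at most $K$ together.

When $K_s$ takes a new value $K$, the barrier terms of the newly opened blocks add at most $(K+1)\ln2\le2K$. The average score in each block is below 2, so Jensen's inequality bounds the whole second part of $\Psi$ by

$$2\sum_b2^b\ln(1+2K^24^{-b})\le2K\sum_{d\in\mathbb Z}2^d\ln(1+2\cdot4^{-d})\le2K(2+2\ln12)<14K .$$

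Here we used $\ln(1+x)\le x$ for $d\ge1$ and $1+2\cdot4^{-d}\le3\cdot4^{-d}$ for $d\le0$. Each value $K$ thus costs at most $17K$. These values are distinct powers of two, so the total is at most $34K_t\le68N(t)$. The monotonicity claims follow from Definition 3. □

We say that an index is *neglected* at a step if it is not yet open or is promoted at that step. The next lemma shows that the true index cannot be neglected often. The parameter $\beta$ is needed only for stochastic environments.

**Lemma 5** (Neglect). *Let $0<\beta\le1$ and $x=i/\beta$. Suppose that at the start of every step at which $i$ is open, $u_i\ge\beta^2\prod_s(1+\eta_s)$, where $s$ runs over its earlier promotions. Then $i$ is neglected in at most $14N(t)+6C$ of the first $t$ steps, where*

$$C=\max_{s\le T_t}\big(P_{N,D}(x,s)-N(s)\big)^+\le C_{N,D}(x).$$

*Proof.* The function $\rho(s)=\frac D{N(s)}\ln^+\frac x{N(s)}$ is non-increasing. A step $s\le t$ with $\rho(s)\ge1$ satisfies $s=P_{N,D}(x,s)\le N(t)+C$, so there are at most $N(t)+C$ such steps. They include every step at which $i$ is not open, because then $i\ge2^{K_s+1}\ge K_se^{K_s/2}$. At most $2N(t)$ further steps satisfy $s\le K_s$.

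Suppose $i$ is promoted at $k\ge1$ of the remaining steps. Let $v$ be one of these with the smallest $\eta_v$, and put $T=T_v$. Just before the last of these promotions we have $w_i<1$. Hence $z_i<1$, and so $u_i<i^2/K_v^2$. This gives

$$(k-1)\ln(1+\eta_v)<2\ln(x/K_v).$$

Since $T\ge v>K_v$, we have $\eta_v=K_v/(2DT)\le1/4$, and therefore $\ln(1+\eta_v)\ge0.8\eta_v$. Also $N(T)\le K_v<2N(t)$ and $\rho(T)\le\rho(v)<1$. It follows that

$$k-1<\frac{5DT}{K_v}\ln\frac x{K_v}\le5T\rho(T)=5P_{N,D}(x,T)\le10N(t)+5C .$$

Adding the three counts and using $N(t)\ge1$ completes the proof. □

### Agents Based on Coalitions

Let the environments be deterministic, and call an index *refuted* once its environment disagrees with the history. A hypothesis of small weight does not justify a trial, but many such hypotheses may justify a joint one.

**Definition 6** (Majority environment). A *coalition* formed at step $s$ is a set $S$ of open unrefuted indices with $w(S)\ge1$, together with a frozen copy of their weights. Its *majority environment* $\nu_S$ is defined on continuations $h$ of $h_s$. After action $a$ it predicts $e$ if the members consistent with $hae$ hold more than half of the frozen weight. If there is no such $e$, it predicts a fictitious percept with reward 1 from then on.

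Using maximal reward for an unsettled prediction goes back to R-max (Brafman and Tennenholtz, 2002).

**Definition 7** (Coalition agent). Let $H=H(\varepsilon)$ and $D=A^H$. An index opens with score 1 if it is unrefuted and with score 0 otherwise. At step $t$, after updating $K_t$, the agent proceeds as follows.

1. The set $g(h_t)$ contains the majority environments of all coalitions that can be formed now. It also contains the environment selected at step $t-1$, if that environment predicted correctly.
2. The agent applies the optimistic decision function. Let $U_t$ be the optimal value of the selected environment. If $g(h_t)$ is empty, the action is arbitrary and $U_t=0$.
3. It promotes each open unrefuted $j$ for which some sequence of $H$ actions has discounted return above $U_t$ in $\nu_j$.
4. It observes $e_t$ and sets the scores of the newly refuted indices to zero.

We check that the promotion obeys Definition 3. For $p\in\mathcal A^H$, let $S_p$ consist of the open unrefuted indices that give $p$ a return above $U_t$. Suppose $w(S_p)\ge1$, so that $\nu_{S_p}\in g(h_t)$. Along $p$, this environment agrees with some member of $S_p$ until its percepts become fictitious, and it pays 1 afterwards. Its value thus exceeds $U_t$, which is impossible. Hence $w(S_p)<1$ for each of the $D$ sequences $p$, as required.

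## Error Analysis

The agent can err because it is about to be disappointed or because it is ignoring the true hypothesis. Lemmas 4 and 5 control these two causes.

**Theorem 8** (Upper bound). *For every budget $N$ and every list of deterministic environments, the coalition agent satisfies*

$$m_i(t)\le185\,H\,N(t)+6\,C_{N,A^H}(i)\qquad\text{for all }i\text{ and }t,$$

*where $H=H(\varepsilon)$.*

The setting of Theorem 11 of Sunehag and Hutter (2014) is $\gamma=\varepsilon=0$, where $H=1$. The final part of the proof uses the time-consistency argument of Sunehag and Hutter (2012).

*Proof.* Call a step a *surprise* if the selected environment mispredicts. Consider a surprise at step $s'$, caused by a coalition formed at step $s$. That coalition was selected at every step of $[s,s']$ and predicted correctly before $s'$. The intervals belonging to different surprises are therefore disjoint.

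Let $S'$ be the set of members refuted during $[s,s']$, and mark quantities at the time of formation with a bar. The members consistent with $h_{s'+1}$ hold at most half of the frozen weight, so $\bar w(S')\ge1/2$. We bound the decrease of $\Psi$ caused by deleting scores during this interval.

Fix a block $b$ that is open at step $s$, and let $x_v$ be the total score deleted from it at step $v$. Just before that deletion its headroom is at most $\bar R_b+\sum_{s\le v'<v}x_{v'}$. The decreases of its barrier term thus sum to at least

$$\sum_{v=s}^{s'}\ln\frac{\bar R_b+\sum_{s\le v'\le v}x_{v'}}{\bar R_b+\sum_{s\le v'<v}x_{v'}}\ge\ln\Big(1+\sum_{j\in S'\cap B_b}\frac{\bar u_j}{\bar R_b}\Big).$$

Deleting $j\in S'$ also removes $2\ln(1+z_j)\ge2\bar z_j/(1+\bar z_j)$. Since $\ln(1+x)$ is subadditive and at most $x$, the total decrease is at least $\ln(1+\bar w(S'))\ge\ln(3/2)$. By Lemma 4(b) and $\Psi\ge0$, the first $t$ steps contain at most $68N(t)/\ln(3/2)\le170N(t)$ surprises.

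If step $s$ is not a surprise, then $U_s\le r_s+\gamma U_{s+1}$. Indeed, either $U_s=0$ or the selected environment remains available at the next step. So if none of the steps $s,\dots,s+H-1$ is a surprise,

$$U_s\le V^\pi_\mu(h_s)+\gamma^H\Gamma .$$

If $i$ is not neglected at step $s$, then also $V^*_\mu(h_s)\le U_s+\gamma^H\Gamma$. Together these inequalities exclude an $\varepsilon$-error at $s$. Counting the last $H-1$ steps separately and applying Lemma 5 with $\beta=1$, we obtain

$$m_i(t)\le170HN(t)+(H-1)+14N(t)+6C_{N,D}(i).$$

This implies the stated bound. □

**Theorem 9** (Lower bound). *Suppose that $\varepsilon<1/2$ and that the rewards $0$, $1/2$ and $1$ are available. Let $L=H(4\varepsilon)$. If $(N,C)$ is attainable, then*

$$C(i)\ge\frac1{4L}\,C_{9LN,\,A^L}(i)\qquad\text{for all }i .$$

The idea is that $\nu_1$ punishes every trial, so the budget limits how many rival hypotheses can be refuted. Some rival survives, although many opportunities have been missed if it is true.

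*Proof.* Fix $i$ and $t$, and put $K=N(t)$ and $n=i-1$. We must show that

$$P_{9LN,A^L}(i,t)\le9LK+4LC(i).\tag{1}$$

The left side vanishes unless $i>9LK$, so we may assume $n>K$.

Divide the first $ML$ steps into $M=\lfloor t/L\rfloor$ rounds of length $L$. Fix a safe action, and call a word in $\mathcal A^L$ a *trial* if its last action is not the safe one. There are $D'=(A-1)A^{L-1}$ trials. Put

$$\sigma=\tfrac12\min\Big\{1,\frac{D'}K\ln\frac nK\Big\}.$$

Observations carry no information beyond the rewards. The environment $\nu_1$ pays 0 at the last step of a round in which a trial is played, and $1/2$ at every other step.

The indices $2,\dots,i$ are initially *alive*. If $n'$ are alive at the start of a round, we *serve* the $\lceil\sigma n'\rceil$ of them that have been served least often, breaking ties by index. Each served index receives a trial as its key for that round. A fixed rule distributes the keys so that no trial is given to more than $\lceil\sigma n'/D'\rceil$ indices. An index dies if its key is played.

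The environment $\nu_j$ agrees with $\nu_1$ before the last step of the round in which $j$ dies, and pays 1 from that step on. All of this depends only on the actions, so these are deterministic environments. The rest of the list is arbitrary.

Run in $\nu_1$ an agent that attains $(N,C)$ for this list. Each trial causes an $\varepsilon$-error at its last step, so the agent plays $k\le K$ trials. A trial leaves at least $(1-\sigma/D')n'-1$ indices alive. Since $1-x\ge4^{-x}$ on $[0,1/2]$, the final number alive is at least

$$n\,4^{-\sigma K/D'}-K\ge n(K/n)^{\ln2}-K>0 .$$

Let $j$ be a survivor. The agent produces the same infinite history in $\nu_j$ as in $\nu_1$, so its value never exceeds $\Gamma/2$, and its $k$ trials are errors in $\nu_j$ too. At the start of a round in which $j$ is served, playing the key is worth $\Gamma/2+\gamma^{L-1}\Gamma/2$. By the choice of $L$ this exceeds $\Gamma/2+\varepsilon$. Hence $m_j(t)$ is at least $k$, and also at least the number of times $j$ is served.

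To bound the latter number, consider the smallest service count among the living indices. Let $f\in(0,1]$ be the fraction of them that have this count. If the smallest count does not rise in a round, then all indices served in that round had it. Only served indices can die, so $f$ does not increase, and in a round without a trial it falls by at least $\sigma$. The smallest count therefore rises in every stretch containing $\lceil1/\sigma\rceil\le3/(2\sigma)$ rounds without a trial. Distinguishing $k\ge M/4$ from $k<M/4$ gives

$$K+C(i)\ge m_j(t)\ge\max\Big\{k,\ \frac{2\sigma(M-k)}3-1\Big\}\ge\frac{\sigma M}2-1 .$$

Finally, $D'\ge A^L/2$ and $n\ge i/2$ imply

$$P_{9LN,A^L}(i,t)\le2\sigma t\le2\sigma L(M+1)\le4L(K+C(i)+1)+L .$$

Since $K\ge1$, this proves (1). □

**Corollary 10** (Optimality for every budget). *Under the assumptions of Theorem 9, let $(N,C)$ be any attainable pair and let $H=H(\varepsilon)$. The coalition agent with budget $N'=9LA^{H-L}N$, which does not use $C$, satisfies*

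$$m_i(t)\le1665\,HLA^{H-L}\,N(t)+24L\,C(i)\qquad\text{for all }i\text{ and }t.$$

*For $\gamma=0$ we have $H=L=1$, so both factors are absolute constants.*

*Proof.* Since $H\ge L$, Definition 2 gives $C_{N',A^H}\le C_{9LN,A^L}$. The latter is at most $4LC$ by Theorem 9. Now apply Theorem 8. □

**Example 11** (Power budgets). Let $N(t)=ct^\alpha$, with $c\ge1$, $0<\alpha<1$ and $D$ fixed. Put $p=1/\alpha-1$ and $y=N(t)$. Then $P_{N,D}(i,t)\le c'y^p\ln^+(i/y)$ with $c'=Dc^{-1/\alpha}$, and equality holds when $y\ge D\ln i$.

If $p\ge1$, this expression is $O(i^p)$. Choosing $y$ near $\theta i$, for a small constant $\theta$, makes $P_{N,D}(i,t)-y$ of order $i^p$. If $p<1$, then $c'y^p\ln i-y=O((\ln i)^{1/(1-p)})$, and choosing $y$ near $\theta(\ln i)^{1/(1-p)}$ attains this order. Therefore

$$C_{N,D}(i)=\begin{cases}\Theta\big(i^{1/\alpha-1}\big)&\text{if }\alpha\le1/2,\\[2pt]\Theta\big((\ln i)^{\alpha/(2\alpha-1)}\big)&\text{if }\alpha>1/2.\end{cases}$$

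These orders do not depend on $c$ or $D$, so Theorems 8 and 9 establish the table for every $\gamma$. For a budget as slow as $\ln t$, rescaling $N$ changes the price by more than a constant factor. There the price is $e^{\Theta(i)}$, and we claim no gain over the release time.

**Remark 12** (Randomized agents). For $\gamma=0$ and $\alpha<1/2$, randomization cannot improve the order for the expected number of suboptimal actions. Let the safe action pay $1/2$ and all others pay 0 in $\nu_1$. Give each of $n$ rivals its own window of $\lfloor t/n\rfloor$ steps in which the other actions pay 1. If the expected number of errors in $\nu_1$ is at most $N(t)\le n/2$, some window goes untried with probability at least $1/2$. This probability is the same under that window's rival. Thus $N(t)+C(n+1)\ge\lfloor t/n\rfloor/2$, which gives $C(n+1)=\Omega(n^{1/\alpha-1})$.

### Stochastic Environments

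A stochastic hypothesis is rarely refuted outright, so we replace deletion by a small bet. The bet uses the bounded test statistic of Suresh (2021), a relative of the tests of Baraud et al. (2017). We also use Ville's (1939) inequality: a non-negative supermartingale that starts at 1 ever reaches $1/\delta$ with probability at most $\delta$.

For weights $w$ on the open indices, let $Q(w)=\{q:0\le q_j\le w_j,\ \sum_jq_j\le1\}$. Let $U^w$, with values in $[0,\Gamma]$, be the fixed point of the contraction

$$U^w(h)=\max_a\max_{q\in Q(w)}\sum_jq_j\sum_e\nu_j(e|h,a)\big[r(e)+\gamma U^w(hae)\big].\tag{2}$$

This is the value of the most optimistic environment that, in each situation, draws its percept from $\nu_j$ with some probability $q_j\le w_j$ and otherwise stops paying. That environment serves as $g(h_t)$.

**Definition 13** (Betting agent). Let $\varepsilon>0$, $H=H(\varepsilon/2)$, $D=(A|\mathcal E|)^H$ and $\lambda=1/96$. All indices open with score 1. At step $t$, with current weights $w$, the agent proceeds as follows.

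1. It chooses $(a_t,q)$ attaining (2) at $h_t$ and sets $U_t=U^w(h_t)$.
2. It promotes each open $j$ with $V^*_{\nu_j}(h_t)>U_t+\varepsilon/2$. Call the resulting weights $w'$.
3. It observes $e_t$ and multiplies each open score $u_j$ by $1+y_j$, where
$$y_j=\lambda\frac{q_j}{w'_j}\psi_j(e_t),\qquad\psi_j(e)=\frac{\nu_j(e)-\xi(e)}{\nu_j(e)+\xi(e)}.$$

Here $\xi$ is the Bayes mixture with prior $1/(j(j+1))$, all probabilities are conditional on $(h_t,a_t)$, and $0/0=0$.

**Theorem 14** (Stochastic classes). *There is a $\kappa$, depending only on $\gamma$ and $\varepsilon$, such that for every budget, list, index $i$ and $0<\delta<1$, the betting agent satisfies with probability at least $1-\delta$*

$$m_i(t)\le\kappa\big(N(t)+\ln(i/\delta)\big)+6\,C_{N,D}\big(2i/\sqrt\delta\big)\qquad\text{for all }t .$$

For fixed $\delta$, the orders in Example 11 therefore survive noise. They remain optimal because deterministic classes are a special case.

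*Proof.* We use four applications of Ville's inequality, each with failure probability $\delta/4$. Write $\mathbb E_t$ for expectation under $\mu=\nu_i$ given $h_t$.

*Promotions are allowed.* For a pair $(h,a)$, consider the open $j$ whose inner sum in (2) exceeds $U^w(h)$. Their total weight is below 1, since otherwise a $q$ of mass 1 on them would exceed the maximum. There are at most $D$ pairs in which $h$ extends $h_t$ by fewer than $H$ steps. If $j$ belongs to none of the corresponding sets, backward induction gives $V^*_{\nu_j}(h_t)\le U_t+\gamma^H\Gamma\le U_t+\varepsilon/4$. The promoted set thus obeys Definition 3.

*The truth is rarely neglected.* We have $y_i=\theta\psi_i(e_t)$, where $\theta\in[0,1]$ is determined by $h_t$. Convexity in $\theta$ gives

$$\mathbb E_t\frac1{1+y_i}\le1-\theta+\theta\,\mathbb E_t\frac{\mu(e_t)+\xi(e_t)}{2\mu(e_t)}\le1 .$$

By Ville's inequality the product of the factors $1+y_i$ stays above $\delta/4$. Lemma 5 with $\beta=\sqrt\delta/2$ then bounds the neglected steps by $14N(t)+6C_{N,D}(2i/\sqrt\delta)$.

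*The total discrepancy is small.* At step $t$ put

$$d_j=\sum_e\frac{(\nu_j(e)-\xi(e))^2}{\nu_j(e)+\xi(e)}\le2,\qquad I_t=\sum_jq_jd_j,\qquad J_t=d_i,\qquad G_t=I_t+J_t .$$

We have $\mathbb E_t\sqrt{\xi(e_t)/\mu(e_t)}=1-\frac12\sum_e(\sqrt\mu-\sqrt\xi)^2\le e^{-J_t/4}$. Moreover, $\prod_{s\le t}\xi(e_s)/\mu(e_s)\ge1/(i(i+1))$. Ville's inequality gives, for all $t$,

$$\sum_{s\le t}J_s\le2\ln(i(i+1))+4\ln(4/\delta).\tag{3}$$

The pointwise inequality $\mu\le3\xi+(\mu-\xi)^2/(\mu+\xi)$ implies $\sum_e(\mu+\xi)\psi_j^2\le4d_j+J_t$. Also $\sum_e\xi\psi_j=-d_j/2$. Hence, by Cauchy–Schwarz and $\sqrt{xy}\le4x+y/16$,

$$\mathbb E_t\psi_j\le-d_j/2+\sqrt{J_t(4d_j+J_t)}\le-d_j/4+5J_t .$$

Put $Y=\sum_jq_j\psi_j(e_t)$ and $Z=\sum_jq_j|\psi_j(e_t)|\le1$. Then

$$\mathbb E_tY\le-I_t/4+5J_t,\qquad\mathbb E_tZ^2\le4I_t+J_t .\tag{4}$$

By Lemma 4(a), the bet keeps the headrooms positive and changes $\Psi$ by at most $X_t=\lambda Y+\lambda^2Z^2$. Since $e^{X_t}\le1+X_t+X_t^2\le1+\lambda Y+3\lambda^2Z^2$, (4) yields

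$$\mathbb E_te^{X_t}\le\exp\big(\lambda(6J_t-I_t/8)\big).$$

By Ville's inequality, $\sum_{s\le t}(X_s+\lambda I_s/8-6\lambda J_s)\le\ln(4/\delta)$ for all $t$. Lemma 4(b) and $\Psi\ge0$ give $\sum_{s\le t}X_s\ge-68N(t)$. Together with (3), this shows that for an absolute constant $c$,

$$\sum_{s\le t}G_s\le c\big(N(t)+\ln(i/\delta)\big)\qquad\text{for all }t .\tag{5}$$

*The optimistic value is nearly time-consistent.* Let $w''$ be the weights at the start of step $t+1$. The bet multiplies each headroom by at most $1+\lambda Z$. It multiplies both $u_j$ and $z_j/(1+z_j)$ by at least $1-|y_j|$. Hence $w''_j\ge w'_j(1-|y_j|)/(1+\lambda Z)$.

For any $p\in Q(w)$, the vector $p'_j=(p_j-w'_j|y_j|)^+/(1+\lambda Z)$ therefore lies in $Q(w'')$. It satisfies $p'\le p$ and $\sum_j(p_j-p'_j)\le2\lambda Z\le Z$. Substituting $p'$ for $p$ in (2) shows that $\Delta=\sup_h(U^w(h)-U^{w''}(h))^+$ obeys $\Delta\le\Gamma Z+\gamma\Delta$. Thus $\Delta\le\Gamma^2Z$.

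The total variation distance between the next-percept distributions of $\nu_j$ and $\mu$ is at most $\sqrt{d_j}+\sqrt{J_t}$. Replacing each $\nu_j$ by $\mu$ in (2) at $h_t$ and using (4), we get

$$U_t\le\mathbb E_t[r_t+\gamma U_{t+1}+\Gamma^2Z]+\Gamma(\sqrt{I_t}+\sqrt{J_t})\le\mathbb E_t[r_t+\gamma U_{t+1}]+4\Gamma^2\sqrt{G_t}.$$

*Counting errors.* Let $W_s=\frac1{4H}\sum_{k=0}^{H-1}G_{s+k}\in[0,1]$. Iterating the last inequality $H$ times and applying Cauchy–Schwarz gives

$$U_s\le V^\pi_\mu(h_s)+\varepsilon/4+8\sqrt{H\Gamma^5\,\mathbb E_sW_s}.$$

If $i$ is not neglected at $s$, then $V^*_\mu(h_s)\le U_s+\varepsilon/2$. An $\varepsilon$-error at such a step therefore forces

$$\mathbb E_sW_s>\frac{\varepsilon^2}{1024H\Gamma^5}.\tag{6}$$

The variable $W_s$ is determined by $h_{s+H}$, and $\mathbb E_se^{-W_s}\le\exp(-\mathbb E_sW_s/2)$. Apply Ville's inequality along each residue class modulo $H$, with failure probability $\delta/(4H)$ for each. Summing over the classes gives, for all $t$,

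$$\sum_{s\le t-H}\mathbb E_sW_s\le2\sum_{s\le t-H}W_s+2H\ln\frac{4H}\delta\le\frac12\sum_{s\le t}G_s+2H\ln\frac{4H}\delta .$$

With (5) and (6), this bounds the errors at non-neglected steps up to $t-H$. Adding the last $H$ steps and the neglected steps proves the theorem. □

## Environments Generated from Laws

In Sunehag and Hutter (2014), percepts are feature vectors, and a deterministic *law* predicts some of the features in some situations. A finite set $F$ of laws defines an environment $\nu_F$ if, in every situation, each feature is predicted by exactly one member. Releasing a countable list of laws one at a time makes the agent wait for the last law it needs. Coalitions shorten this wait as well.

Identify laws with their positions in the list, and order the environments $\nu_F$ by increasing $\prod_{j\in F}j^2$. The reciprocals of these products sum to at most $\prod_{j\ge1}(1+j^{-2})<4$. Hence $\nu_F$ has index at most $4\prod_{j\in F}j^2$. Run the coalition agent on this list, and add to $g(h_t)$ every unrefuted $\nu_F$ with $F\subseteq\{1,\dots,K_t\}$.

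**Theorem 15** (Countably many laws). *Let $H=H(\varepsilon)$. If the true environment consists of $\ell$ laws among the first $n$, then the number of $\varepsilon$-errors in the first $t$ steps is at most*

$$187HN(t)+6\max_{s:\,N(s)<n}\big(P_{N,A^H}(4n^{2\ell},s)-N(s)\big)^+ ,$$

*where an empty maximum is zero.*

For $N(t)=t^\alpha$ the additive term is at most of the order $n^{1/\alpha}$ of the release time. It is also $O(n^{1/\alpha-1}\ell\ln(2n))$, and for $\alpha>1/2$ it is $O((\ell\ln(2n))^{\alpha/(2\alpha-1)})$. We do not claim that this bound is optimal.

*Proof.* All majority environments are still available, so promotions remain allowed and the count of their surprises is unchanged. A surprise of an added environment refutes a previously unrefuted law among the first $K_t$. There are at most $2N(t)$ such surprises.

Once $K_s\ge n$, the truth lies in $g(h_s)$, so $V^*_\mu(h_s)\le U_s$ whether or not its index is open. Neglect thus matters only up to the last step $t'\le t$ with $K_{t'}<n$, if there is one. Apply Lemma 5 at $t'$. The true index is at most $4n^{2\ell}$, and every $s\le T_{t'}$ has $N(s)<n$. The count in the proof of Theorem 8 now gives the result. □

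## Conclusions

We determined, up to constant factors, the trade-off between the long-run error budget of an agent and its errors in environments that appear late in the list. The optimistic decision function suffices to attain this trade-off. The gain comes from the hypothesis generator, which gives weight to ignored promises and lets many weak hypotheses share a trial. For $\gamma=0$ and deterministic classes the factors are absolute. We have not determined the optimal dependence on $\gamma$, $\varepsilon$ and $\delta$.
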